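# The Competitive Ratio of Incentive Design for Adaptive Agents

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A principal with a fixed across-period budget wants an adaptive agent to select a target action as often as possible in $R$ rounds. Chen, Kung, Parkes, Procaccia and Zhang proved that no randomized online algorithm has a bounded competitive ratio for this problem, even if it sees the agent's current values. We determine the ratio exactly. It is $R$ when the values are hidden, and $\max_k k\sum_{j=k}^{R-1}1/j\sim R/e$ when they are seen. We then show that the impossibility survives a much larger budget. If the online principal sees the values and may spend $\beta$ times as much as the offline principal, with $2\le\beta\le R$, the optimal ratio is $R\exp(-\Theta(\sqrt{\ln\beta\,\ln R}))$. When $\beta$ is superpolylogarithmic and subpolynomial in $R$, the constant in the exponent is $2/\sqrt3+o(1)$.

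**Categories and Subject Descriptors:** F.2 [Theory of Computation]; J.4 [Computer Applications]

**General Terms:** Algorithms, Economics, Theory

**Keywords:** Principal-agent problem, competitive analysis, resource augmentation

## 1. INTRODUCTION

A transit agency offers fare credits so that a commuter will try the train. An insurer pays a customer to visit the gym. The payment needed changes with experience: a few bad drives make the commuter cheap to persuade, while one good shortcut may put him out of reach for good. A principal with limited funds must decide when to spend without knowing which will happen.

Chen et al. [3] model this as incentive design for an agent facing a bandit problem. Their main negative result, Theorem 4, says that under an across-period budget no online algorithm obtains a constant fraction of the optimal number of target selections. It leaves open how large the loss is, and whether extra money can make up for the lack of foresight. We answer both questions.

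**Our results.** The proof in [3] uses $k^{O(k)}$ rounds to force ratio $k$, so it gives a lower bound of $\Omega(\log R/\log\log R)$. We find the exact ratio for every $R$, and it is linear in $R$ (Theorem 1). For a principal who sees current values, it is $R$ times the optimal success probability in the secretary problem with $R$ candidates.

We then multiply the online budget by $\beta$. A principal who is deterministic, or cannot see values, has optimal ratio $\Theta(R/\beta)$ (Theorem 2). Our main theorem concerns the randomized principal who sees values, as in [3, Theorem 4]. Its optimal ratio is
$$R\exp\!\big(-\Theta(\sqrt{\ln\beta\,\ln R})\big),$$
and we identify the leading constant over a wide range of $\beta$ (Theorem 3). Thus one percent more budget improves the ratio by more than any power of $\log R$. Yet the ratio remains $R^{1-o(1)}$ even if the budget is multiplied by $R^{o(1)}$.

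**Related work.** The closest work is [3]; see also Kung's thesis [7]. From [3] we take the model, the bound on the offline optimum in Lemma 1, and the device of a competing action whose value falls and then jumps out of reach. We know of no later improvement to its impossibility theorem.

Reddi and Brunskill [10] and Scheid et al. [11] study incentives for an agent with fixed hidden preferences. Liu and Ratliff [9] treat agents who learn from empirical means, and Liu et al. [8] treat adversarially arriving agents. Jun et al. [6] steer particular bandit algorithms by corrupting their rewards. These papers bound cost or regret. They do not give competitive ratios under a hard budget and arbitrary belief updates.

Several of our tools are standard. Resource augmentation goes back to Sleator and Tarjan [12]. Random reservation prices appear in online search [4], and guessing a scale at random is the classify-and-select method [1]. Our lower bounds use Yao's principle [13]. The constant in Theorem 1 is that of the secretary problem [5], and the inequalities that produce it are akin to the linear programs of Buchbinder et al. [2].

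## 2. THE BASIC MODEL

An agent has at least two actions, one of which is the target $g$. An instance fixes, for each action, its value after $0,1,2,\dots$ selections. In each of $R\ge2$ rounds the principal offers non-negative incentives, and the agent selects an action that maximizes value plus incentive. Ties favor $g$ and otherwise follow a fixed order. Only the incentive on the selected action is paid, and only that action's value changes.

**Problem 1 (Induce-Multi [3]).** *Maximize the number of rounds in which $g$ is selected, subject to a bound on the total payment.*

**The online model.** We normalize the offline budget to 1 and write $m$ for the offline optimum. An online algorithm knows $R$ and may pay at most $\beta\ge1$ on every run. A *blind* algorithm sees only the agent's selections. An *observing* algorithm also sees the current values of all actions.

An algorithm is $\alpha$-competitive if it obtains at least $m/\alpha$ target selections in expectation on every instance. As in [3, Theorem 4], the instance does not depend on the algorithm's coin flips. Let $c(R,\beta)$ and $c_{\rm blind}(R,\beta)$ be the optimal ratios of randomized observing and blind algorithms.

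Let $a_l$ be the value of $g$ just before its $l$-th selection. Let $h_s$ be the largest non-target value after $s$ non-target selections, when those actions receive no incentives. In that state the $l$-th selection of $g$ costs $(h_s-a_l)^+$, where $x^+=\max\{x,0\}$. Our lower bounds use a single non-target action, the *rival*.

The following fact is implicit in the proof of [3, Lemma 3].

**Lemma 1.** *Suppose $m\ge1$, and let $w=\min_{0\le s\le R-m}h_s$. Then $\sum_{l\le m}(w-a_l)^+\le1$.*

*Proof.* In an optimal run, let $v$ be the minimum of the largest non-target value over the rounds in which $g$ is selected. The run pays at least $\sum_{l\le m}(v-a_l)^+$. Let $k_i$ be the number of selections after which action $i\ne g$ first has value at most $v$. Then $\sum_i k_i\le R-m$. Without incentives on them, the agent selects among the non-target actions only those above $v$, until none is left. This takes exactly $\sum_i k_i$ selections, so $w\le v$. □

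We write $s^*\le R-m$ for the first index with $h_{s^*}=w$.

## 3. EQUAL BUDGETS

By Lemma 1, an observing principal only needs to guess $s^*$. A guess that is too early still earns one selection, while a guess that is too late may earn nothing. Balancing these two risks is optimal.

**Theorem 1.** *For every $R\ge2$,*
$$c(R,1)=\max_{1\le k<R}\;k\sum_{j=k}^{R-1}\frac1j=\Big(\frac1e+o(1)\Big)R,\qquad c_{\rm blind}(R,1)=R.$$

*Proof.* Put $f(1)=1$ and $f(k)=(k-1)\sum_{j=k-1}^{R-1}1/j$ for $2\le k\le R+1$. The claimed observing ratio is $c=\max_k f(k)$. For $1\le k\le R$,
$$f(k)-\Big(1-\frac1k\Big)f(k+1)=1,\qquad f(k)-f(k+1)=1-\sum_{j=k}^{R-1}\frac1j.\tag{1}$$
Let $k_0$ be the least $k\ge1$ for which the last sum is at most 1. Then $f$ increases up to $k_0$ and is non-increasing afterwards. Also $c=f(k_0)>k_0-1$.

*Upper bound.* Draw a guess $k\in\{1,\dots,R\}$ with $\Pr[\text{guess}\ge k]=q_k:=f(\max\{k,k_0\})/c$. Offer nothing until $R-k$ non-target selections have occurred. From then on, offer the exact cost of $g$ whenever it is affordable.

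Let $k^*=R-s^*\ge m$. By Lemma 1, the guess $k^*$ earns $m$ selections and any larger guess earns at least one. The expected fraction of $m$ obtained is therefore at least
$$q_{k^*}-(1-1/k^*)\,q_{k^*+1}.$$
For $k^*\ge k_0$ this equals $1/c$ by (1). For $k^*<k_0$ it equals $1/k^*\ge1/c$.

*Lower bound.* For $1\le k\le R$, define an instance $\mathcal I_k$ with $s=R-k$. The rival has $h_t=1-t/(2R)$ for $t\le s$, and value 3 afterwards. The target has $a_1=0$, $a_2=2h_s-1$, and $a_l=1$ for $l\ge3$. The offline principal waits $s$ rounds, pays $h_s$ and then $1-h_s$, and obtains $k$ selections.

Fix an $\alpha$-competitive algorithm. Let $X$ be the number of rival selections before the first target selection on $\mathcal I_1$, with $X=\infty$ if there is none. The instances $\mathcal I_k$ and $\mathcal I_1$ look alike until the first target selection or the $(s+1)$-th rival selection.

On $\mathcal I_k$ the algorithm thus earns nothing if $X>s$, and at most $k$ if $X=s$. If $X<s$, it pays more than $h_s$ for the first selection and cannot afford the second. With $q_k=\Pr[X\le R-k]$, this gives
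$$q_k-(1-1/k)\,q_{k+1}\ge1/\alpha,\qquad q_{R+1}=0.$$
By (1) and downward induction, $1\ge q_k\ge f(k)/\alpha$ for all $k$. Hence $\alpha\ge c$.

*Blind algorithms.* Offering the whole budget on $g$ earns one selection whenever $m\ge1$, so it is $R$-competitive. Conversely, let the rival have values $1,3,3,\dots$ and the target have values $1-x,x,1,1,\dots$, with $x\in(0,1)$. Then $m=R$. Two selections are possible only if the first offer on $g$ is exactly $x$. For any blind algorithm, some $x$ gives this event probability zero. □

## 4. AUGMENTED BUDGETS

The instances above punish the slightest overpayment, and they become easy if the budget is doubled. One might therefore expect a doubled budget to give a much smaller ratio in general. This section determines how much it gives.

### 4.1 Blind or deterministic principals

**Theorem 2.** *Let $1\le\beta\le R$. A deterministic blind algorithm has ratio at most $R/\lfloor\beta\rfloor$. Every randomized blind algorithm has ratio at least $R/(20\beta)$. Every deterministic observing algorithm has ratio at least $R/\beta-1$.*

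*Proof.* Offer 1 on $g$ until it has been selected $\lfloor\beta\rfloor$ times. By Lemma 1, each of the first $m$ selections costs at most 1 once $s^*$ non-target selections have occurred. So this earns at least $\min\{m,\lfloor\beta\rfloor\}$ selections.

For the blind bound, give the rival value 1 initially and $\beta+2$ afterwards. Cut the target's sequence into blocks of lengths $\lceil4\beta\rceil2^i$, for $i\ge1$. In block $i$, one independent uniformly random entry is $1-2^{-i}$ and the others are 1. Then $m=R$.

Fix the algorithm's coins. The offers it makes while $g$ keeps being selected sum to at most $\beta$, since on some instance all are accepted. At most $\beta2^i$ of them are at least $2^{-i}$, so it passes each block it reaches with probability at most $1/4$. It therefore expects at most $\sum_{i\ge1}5\beta\,2^i4^{1-i}=20\beta$ selections.

For the deterministic bound, run the algorithm on $h_t=-t$ and $a_l=-l$. The $l$-th target selection costs at least 1 if it is made before the $l$-th rival selection. So for some $l\le\lfloor\beta\rfloor+1$ it is not made that early. Change $h_t$ to $\beta+1$ for $t\ge l$, and change the target's values after $a_l$ to 0. The algorithm now earns at most $l-1\le\beta$, whereas $m\ge R-l+1\ge R-\beta$. □

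### 4.2 Randomized observing principals

Write $r=\ln R$ and $\lambda=\ln\beta$.

**Theorem 3.**

*(a) Uniformly for $2\le\beta\le R$,*
$$c(R,\beta)=R\exp\!\big(-\Theta(\sqrt{\lambda r})\big).$$
*For each fixed $\beta>1$, $c(R,\beta)=R\exp(-\Theta(\sqrt r))$ as $R\to\infty$, with constants depending on $\beta$.*

*(b) If $R\to\infty$ with $\lambda/\ln r\to\infty$ and $\lambda/r\to0$, then*
$$c(R,\beta)=R\exp\!\Big(-\Big(\frac2{\sqrt3}+o(1)\Big)\sqrt{\lambda r}\Big).$$

Section 4.3 gives the lower bounds and Section 4.4 gives the algorithms.

### 4.3 Lower bounds

A *door* is a run of target values that is costly now but becomes free if the rival's value falls a little further. Suppose there are many doors, and at a secret one the rival jumps instead of falling. The offline principal pays for that door alone, while the online principal must guess. Behind the secret door we place a finer sequence of doors, and we repeat. The offline costs of the levels add, but the online chances of passing them multiply.

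**Lemma 2 (Door Lemma).** *Let $D_1,\dots,D_k$ be positive integers with product at most $R/2$. There is a distribution on two-action instances, each with $m\ge R/2$, on which every observing algorithm with budget $\beta$ expects at most*
$$(6e)^k\left(\sum_{i=1}^k\frac{D_i^2\,\beta^{i-1}}{D_1}+\frac{R\,\beta^k}{D_1\cdots D_k}\right)\tag{2}$$
*target selections.*

We prove the lemma in Appendix A.1.

*Proof of the lower bounds in Theorem 3.* For (a), take $k=\lceil\sqrt{r/\lambda}\rceil$ and every $D_i=\lfloor(R/2)^{1/k}\rfloor$. The product of the $D_i$ is at least $R/2^{k+1}$. So (2) is at most $(100\beta)^kR^{1/k}=\exp(O(\sqrt{\lambda r}))$. For $\beta<2$, use $c(R,\beta)\ge c(R,2)$.

For (b), put
$$z=\tfrac2{\sqrt3}\sqrt{\lambda r},\quad k=\lceil z/\lambda\rceil,\quad z'=\frac{\ln(R/2)}k+\frac{\lambda(k-1)}4,\quad D_i=\big\lfloor e^{z'-(i-1)\lambda/2}\big\rfloor.$$
Then $z'\sim z$, $k\lambda\sim z$ and $k=o(z)$. For large $R$ the exponents defining the $D_i$ are positive, and they sum to $\ln(R/2)$. Hence $R/2^{k+1}\le\prod_iD_i\le R/2$. So (2) is at most $(6e)^k(2ke^{z'}+2^{k+1}\beta^k)=e^{(1+o(1))z}$. □

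These instances have $m\ge R/2$, so the lower bounds on the ratio persist if an additive loss of $o(R)$ is allowed. Also, for $\beta\le R/16$, taking $k=1$ and $D_1=\lceil\sqrt{\beta R}\rceil$ gives $c(R,\beta)=\Omega(\sqrt{R/\beta})$. Together with Theorem 2, this shows that a bounded ratio is possible exactly when $\beta=\Omega(R)$.

### 4.4 Upper bounds

We first reduce the problem to a game that has no clock.

**Problem 2 (Descent).** *There are prices $u_0>\dots>u_{j^*}=w$, with $j^*<R$, and items with values $a_1,\dots,a_R$ satisfying $\sum_l(w-a_l)^+\le1$. A player with budget $\beta$ starts at price $u_0$ and item 1. It sees the current price $u_j$ and the value $a_l$ of the current item, but does not know $j^*$. It may buy the item for $(u_j-a_l)^+$ and proceed to the next item, or it may descend to the next price. Descending from $w$ ends the game. The score is the number of items bought.*

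To *buy at $\theta$* means to descend until the price is at most $\theta$ and then buy. This costs at most $(\theta-a_l)^+$, and it is safe if $\theta\ge w$. A player stops if its next instruction is undefined or unaffordable.

**Lemma 3.** *If a strategy has expected score at least $\Gamma$ in every Descent game, then $c(R,\beta)\le R/\Gamma$.*

*Proof.* Let the prices be the successive record lows of $h_0,h_1,\dots$. To descend, the principal offers nothing until a new record occurs. To buy item $l$, it offers $(u_j-a_l)^+$ on $g$, unless $g$ has already been selected $l$ times. The number of target selections is never below the player's score, so the principal has seen every value that the player needs.

Compare this simulation with the game whose last price is $w=h_{s^*}$ and whose items are $a_1,\dots,a_m$ followed by $R-m$ copies of $w$. This game is valid by Lemma 1. The simulation agrees with it until the player has bought $m$ items or descends from $w$. Up to then at most $R-m$ non-target selections occur. So if the rounds run out earlier, $g$ has been selected at least $m$ times. A score of $S\le R$ thus yields at least $\min\{S,m\}\ge mS/R$ selections. □

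Our first strategy holds a random reservation price. When the items reveal that this price is too high, it steps down a short ladder of prices. Many starting points then lead to the same final price, which concentrates probability just above $w$. Repeating this on longer and longer blocks multiplies the effect.

**Lemma 4 (Ladder Lemma).** *Let $\beta>1$, $M=\lceil\beta\rceil$, $K=16M$ and $W=\lceil4K/(\beta-1)\rceil$. If $k\ge1$ is an integer with $K^{(k+1)(Wk+1)}\le R$, then some strategy has expected score at least $M^{k/2}/(8kW^2)$ in every Descent game.*

The sharp constant needs a second strategy. It measures the distance to $w$ in two ways at once: in money, and in the number of prices that remain.

**Lemma 5.** *Fix $0<\kappa<2/\sqrt3$. Under the hypotheses of Theorem 3(b), some strategy has expected score $\Omega(e^{\kappa\sqrt{\lambda r}}/r^2)$ in every Descent game.*

We prove these lemmas in Appendices A.2 and A.3.

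*Proof of the upper bounds in Theorem 3.* Part (b) follows from Lemmas 3 and 5, since $\kappa<2/\sqrt3$ is arbitrary.

For (a) with $\beta\ge2$, we have $W\le192$ and $\ln K\le6\lambda$. If $r/\lambda$ exceeds a large absolute constant, Lemma 4 applies with $k=\Omega(\sqrt{r/\lambda})$ and $8kW^2\le M^{k/4}$. The expected score is then at least $M^{k/4}=\exp(\Omega(\sqrt{\lambda r}))$. Otherwise $\lambda=\Omega(\sqrt{\lambda r})$, and Theorem 2 gives $c(R,\beta)\le R/\lfloor\beta\rfloor\le Re^{-\lambda/2}$.

For fixed $\beta>1$, the numbers $M\ge2$, $K$ and $W$ are constants, and Lemma 4 applies with $k=\Omega(\sqrt r)$. □

## 5. DISCUSSION

| Randomized principal | Equal budgets | Budget factor $2\le\beta\le R$ |
|---|---|---|
| Blind | $R$ (Thm 1) | $\Theta(R/\beta)$ (Thm 2) |
| Observing | $\max_k k\sum_{j=k}^{R-1}1/j$ (Thm 1) | $R\exp(-\Theta(\sqrt{\ln\beta\ln R}))$ (Thm 3) |

**Table 1: Optimal competitive ratios for Induce-Multi under an across-period budget.**

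The principal has three possible aids: randomization, sight of current values, and a constant factor of extra money. With any two of them, the ratio stays linear in $R$. With all three it is sublinear, though still $R^{1-o(1)}$.

We have not determined the constant in the exponent when $\beta$ is at most polylogarithmic or is polynomial in $R$. The transition as $\beta\to1$ is also open. Finally, our hard instances use the model's freedom to update values arbitrarily, as do those of [3]. It would be useful to know which restrictions on the agent's updates rule out nested doors.

## APPENDIX

## A. PROOFS

### A.1 Proof of Lemma 2

**The instances.** Put $n_1=1$, $n_i=3D_in_{i-1}$ and $\gamma_i=1/(kn_i)$. Consider the tree whose nodes at depth $i\le k$ are the tuples $v=(v_1,\dots,v_i)$ with $1\le v_j\le D_j$. Set $u(v)=-\sum_{j\le i}v_j\gamma_j$.

Since $D_j\gamma_j=\gamma_{j-1}/3$, we have $\sum_{j>i}D_j\gamma_j\le\gamma_i/2$. So every leaf $x$ under $v$ has $u(x)\in[u(v)-\gamma_i/2,\,u(v)]$. In particular, $u$ decreases along the leaves in lexicographic order.

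The *door* of $v$ consists of $n_i$ copies of the target value $u(v)-\gamma_i$. When the rival has value $u(x)$, each copy costs

- between $\gamma_i/2$ and $\gamma_i$ if $x$ is under $v$;
- at least $\gamma_i/2$ if $x$ precedes the leaves under $v$;
- nothing if $x$ follows them.

For a leaf $x$, define $\mathcal I_x$ as follows. The rival's values are $u(y)$ for the leaves $y\le x$, in order, and then $\beta+1$ forever. The target's values come in levels $i=1,\dots,k$, where level $i$ lists the doors of $(x_1,\dots,x_{i-1},d)$ for $d=1,\dots,x_i$. All later target values are 0. Once the rival passes $x$, no target selection is affordable. We draw $x$ uniformly at random.

The offline principal waits for the rival to reach $u(x)$, which takes fewer than $R/2$ rival selections. It then pays at most $1/k$ per level. Hence $m\ge R/2$.

**Opened doors.** It suffices to consider a deterministic algorithm. Let $v^+$ be the last leaf under $v$. Call $v$ *opened* if the algorithm completes the door of $v$ on $\mathcal I_{v^+}$.

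Suppose the door of $v$ occurs in $\mathcal I_x$. Then $\mathcal I_x$ and $\mathcal I_{v^+}$ have the same target values through that door, and the same rival values through the leaf $\min\{x,v^+\}$. The two runs agree until the door is completed or the rival passes that leaf. This has two consequences.

1. If $x$ is under $v$ and the door of $v$ is completed on $\mathcal I_x$, then $v$ is opened.
2. If $v$ is opened and $x$ is under a later sibling of $v$, then on $\mathcal I_x$ the algorithm pays at least $n_i\gamma_i/2=1/(2k)$ for the door of $v$.

Let $v$ be an opened node at depth $i$, and consider the run on $\mathcal I_{v^+}$. It completes the doors of all $i$ nodes on the path to $v$, paying at least $1/(2k)$ for each. By the first consequence, these nodes are opened.

Let $\sigma_j\ge1$ be the rank of the path's node at depth $j$ among the opened children of its parent. By the second consequence, the run pays at least $\sum_j\sigma_j/(2k)$ in total. So $\sum_j\sigma_j\le2\beta k$. The ranks determine $v$, and therefore the number of opened nodes at depth $i$ is at most
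$$\binom{\lfloor2\beta k\rfloor}{i}\le\frac{(2\beta k)^i}{i!}\le e^k(2\beta)^i.$$

**Counting selections.** By the first consequence, level $i$ is completed with probability at most $e^k(2\beta)^i/(D_1\cdots D_i)$. Level $i$ contains at most $D_in_i$ values, and it is reached only after level $i-1$ is completed. The expected number of target selections is thus at most
$$\sum_{i=1}^k\frac{D_in_i\,e^k(2\beta)^{i-1}}{D_1\cdots D_{i-1}}+\frac{R\,e^k(2\beta)^k}{D_1\cdots D_k}.$$
Substituting $n_i=3^{i-1}D_2\cdots D_i$ gives (2). □

### A.2 Proof of Lemma 4

Put $G=\lceil M^{k/2}\rceil$, $Q=K^{k+1}$ and $b=1/(kW)$. The *cost at $\theta$* of a set of items is the sum of $(\theta-a_l)^+$ over that set.

With probability $1/2$ the player buys every item at its own value, paying nothing. If $a_1,\dots,a_G\ge w$, this scores at least $G$ and we are done. So assume that the first index $J$ with $a_J<w$ satisfies $J\le G$. Note that $w\le a_J+1$. With the remaining probability, the player acts as follows.

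**The guesses.** The player draws three objects uniformly and independently:

- a guess for $J$ from $\{1,\dots,G\}$;
- an integer $t\in\{0,\dots,W-1\}$;
- a vector $(z_1,\dots,z_k)$ of positive integers with sum at most $3k$, of which there are $\binom{3k}k\le8^k$.

Set $N_i=Q^{tk+i+1}$ for $0\le i\le k$, so that $G\le N_0$ and $N_k\le R$. Block 0 consists of items $J,\dots,N_0$ and has allowance $b_0=1+b$. Block $i\ge1$ consists of items $N_{i-1}+1,\dots,N_i$ and has allowance $b_i=bz_i$.

The ranges $(N_0,N_k]$ for different $t$ are disjoint, so one of them costs at most $1/W=kb$ at $w$. For that $t$, let $c_i$ be the cost of block $i$ at $w$. The numbers $z_i=\lceil c_i/b\rceil+1$ sum to at most $3k$. Thus, with probability at least $1/(GW8^k)$, the guess for $J$ is right and every allowance exceeds its block's cost at $w$ by at least $b$. Call such guesses *correct*.

**The strategy.** Let $\tau_i$ be the largest price at which block $i$ costs at most $b_i$. Let $T_i=\min\{a_J+2,\tau_0,\dots,\tau_i\}$, which is known once block $i$ has been bought.

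The player buys the items before $J$ at their own values. It draws $\theta$ uniformly from $[a_J,a_J+2]$ and buys block 0 at $\theta$. It stops if the part of the block seen so far costs more than $b_0$ at $\theta$.

On entering block $i\ge1$, it sets $x=T_{i-1}-\theta\ge0$ and forms the *rungs*
$$T_{i-1}-(1+j/K)\,x,\qquad j=0,\dots,K.$$
It buys each item at the highest rung at which the block so far, including that item, costs at most $b_i$. It stops if there is no such rung. The last rung used becomes the new $\theta$.

Each rung accounts for at most $b_i$ of spending. So for any guesses the total spending is at most
$$1+b+3kb(K+1)\le1+4K/W\le\beta.$$

**The analysis.** Fix correct guesses and put $d_i=T_i-w$. Block $i$ has at most $N_i$ items, so $\tau_i\ge w+b/N_i$. It follows that $d_i\ge b/N_i$. Call block $i\ge1$ *steep* if $d_i<d_{i-1}/(2K)$. Let $\rho_0=1/2$. Let $\rho_i=K\rho_{i-1}/2$ if block $i$ is steep, and $\rho_i=\rho_{i-1}$ otherwise.

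We claim that for every measurable $S\subseteq[w,T_i]$, the player completes block $i$ with $\theta\in S$ with probability at least $\rho_i|S|$. This is immediate for $i=0$. A player who enters block $i$ with $\theta\in[w,T_i]$ stays on rung 0, which gives the induction step for a block that is not steep.

For a steep block we have $T_i=\tau_i$. Write a point of $S$ as $T_{i-1}-y$, where $d_{i-1}-d_i\le y\le d_{i-1}$. For each $j$, the starting value $x=y/(1+j/K)\in[0,d_{i-1}]$ puts rung $j$ at this point. If $j\ge1$, rung $j-1$ lies below $T_{i-1}$ by
$$y\Big(1-\frac1{K+j}\Big)\le d_{i-1}\Big(1-\frac1{2K}\Big)<d_{i-1}-d_i,$$
so it lies above $\tau_i$. The player therefore finishes exactly on rung $j$, and every rung it uses is safe. This gives $K+1$ disjoint sets of starting prices in $[w,T_{i-1}]$ that lead into $S$, each of measure at least $|S|/2$. The claim follows.

Given correct guesses, the expected score is thus at least $N_i\rho_id_i$ for every $i$. If all blocks are steep, taking $i=k$ gives at least $(b/2)(K/2)^k$. If block $i$ is not steep, we get at least
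$$\frac{N_i}2\cdot\frac{b}{2KN_{i-1}}=\frac{bK^k}4\ge\frac b2\Big(\frac K2\Big)^k.$$
Since $K/2=8M$ and $G\le2M^{k/2}$, the overall expected score is at least
$$\frac1{2GW8^k}\cdot\frac b2\,(8M)^k\ge\frac{M^{k/2}}{8kW^2}.\qquad\square$$

### A.3 Proof of Lemma 5

Put
$$G=\lfloor e^{\kappa\sqrt{\lambda r}}\rfloor,\quad L=\lceil2\log_2R\rceil+2,\quad K=\Big\lfloor\frac{\beta-2}{2L}\Big\rfloor,\quad\Lambda=40L^4,\quad A=\frac K\Lambda.$$
The hypotheses give $\ln\Lambda=o(\lambda)$ and $\ln K\sim\ln A\sim\lambda$. Take $R$ large enough that $K\ge8$ and $G\le R/2$.

With probability $1/3$ the player buys every item at its own value. As in A.2, we may therefore assume that the first index $J$ with $a_J<w$ is at most $G$.

**Gaps and cells.** Let $F_l(\theta)=\sum_{i\le l}(\theta-a_i)^+$, and define $\tau_l$ by $F_l(\tau_l)=2$. The player knows $\tau_l$ on seeing item $l$. If a set of items is bought at a common $\theta$, with $\theta\le\tau_l$ for each of them, the total cost is at most 2. Define the two *gaps*
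$$\varphi(l)=\tau_l-w,\qquad\psi(l)=|\{j\le j^*:u_j\le\tau_l\}|.$$
Both are non-increasing in $l$. Since $F_R(w)\le1$, we have $\varphi\ge1/R$ and $1\le\psi\le R$. Also $\varphi(l)<2$ for $l\ge J$.

Let $\bar\varphi$ and $\bar\psi$ be the gaps rounded down to powers of two. A *cell* is a maximal interval of $\{J,\dots,R\}$ on which both rounded gaps are constant. For a cell $C$, write $\varphi(C)$ and $\psi(C)$ for these rounded values. There are at most $L$ cells, and we order them by position. The player does not know them.

**Lemma 6 (Move Lemma).** *There is a randomized procedure, called a move, that spends at most $2K$ and has the following property. Suppose it starts with the player in the game at item $l_0$. Let $C$ be a cell that begins after $l_0$. Let $\chi\in\{\varphi,\psi\}$, with $l_0\ge J$ if $\chi=\varphi$. Let $N$ be the number of items $l\in[l_0,\max C]$ with $\chi(l)<K\chi(C)$. Then the move ends with the player in the game at an item of $C$ with probability at least*
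$$\frac1{40L^3}\,\min\Big\{1,\frac{K\chi(C)}{\bar\chi(l_0)}\Big\}\,\frac{|C|}N.$$

*Proof.* The player guesses $\chi$, the numbers $\delta=\bar\chi(l_0)$ and $\gamma=\chi(C)$, and the power of two $T\in[N,2N)$. There are at most $2L^3$ possibilities. Assume the guesses are right, and note that $\gamma\le\delta$.

Assign a price $\theta(x)$ to each *depth* $x\ge0$. If $\chi=\varphi$, let $\theta(x)=\tau_{l_0}-x$. If $\chi=\psi$, let $\theta(x)=u_{j_0+\lfloor x\rfloor}$, where $j_0$ is the first index with $u_{j_0}\le\tau_{l_0}$. The player finds this price by descending if necessary.

Call $x$ *usable* at item $l\ge l_0$ if $x\ge0$ and $\theta(x)\le\tau_l$. Call $\chi(l_0)-x$ the *height* of $x$. For either gap, a depth of positive height is safe to test and to buy at, and it is usable at $l$ exactly when its height is at most $\chi(l)$.

Draw $x$ uniformly from $[-3\delta,2\delta]$ and $U$ uniformly from $\{0,\dots,T-1\}$. Buy each item at the price of the first usable depth among $x,x+\gamma,\dots,x+(K-1)\gamma$. Let $l_1\ge l_0$ be the first item at which $x$ is not usable. End the move on reaching item $l_1+U$. At most $K$ prices are used, so the move spends at most $2K$, whatever the guesses.

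The height $y$ of $x$ is uniform on an interval of length $5\delta$ that contains $[0,4\delta]$. Hence, with probability at least $\frac1{10}\min\{1,K\gamma/\delta\}$,
$$2\gamma\le y\le\min\{K\gamma,4\delta\}.$$
In this event one of the $K$ depths has height in $(0,\gamma]$. That depth is usable through the end of $C$, so until then the player never goes deeper and remains safe.

Moreover, $l_1\le\min C$, because $\chi<2\gamma$ on $C$. Also $\chi(l_1)<y\le K\gamma$. So $[l_1,\max C]$ has at most $N\le T$ items, and $l_1+U\in C$ with probability $|C|/T\ge|C|/(2N)$. Multiplying the three probabilities proves the lemma. □

For cells $Z<C$, it follows that a move from any item of $Z$ ends in $C$ with probability at least
$$p(Z,C)=\frac1\Lambda\max_{\chi\in\{\varphi,\psi\}}\frac{\min\{1,K\chi(C)/\chi(Z)\}\;|C|}{\max\{|C'|:Z\le C'\le C,\ \chi(C')\le K\chi(C)\}}.$$

**Peaks.** A cell $C'\le C$ is *near* $C$ if $\chi(C')\le K\chi(C)$ for at least one of the two gaps. Let $Z_0$ be the first cell. Given $Z_i$, call $C\ge Z_i$ an *$i$-peak* if no cell in $[Z_i,C)$ that is near $C$ has more items than $C$. Let $Z_{i+1}$ be the first $i$-peak that $Z_i$ is not near, if there is one. *Segment $i$* consists of the cells from $Z_i$ up to but excluding $Z_{i+1}$, or to the end if $Z_{i+1}$ does not exist.

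The definitions give two facts.

**(P1)** If $C$ is an $i$-peak and $Z_i\le Z<C$, then $p(Z,C)\ge\Lambda^{-1}\min\{1,K\chi(C)/\chi(Z)\}$ for both gaps. In particular, $p(Z,C)\ge1/\Lambda$ if $Z$ is near $C$.

**(P2)** If $C\ge Z_i$ is not an $i$-peak, let its *parent* $C^-$ be a largest cell in $[Z_i,C)$ that is near $C$. Then $|C^-|>|C|$ and $p(C^-,C)\ge|C|/(\Lambda|C^-|)$. A grandparent of $C$ is larger than $C^-$, so it is not near $C$.

**The strategy.** With probability $1/3$ the player guesses $J$ from $\{1,\dots,G\}$ and buys the earlier items at their own values. With the last $1/3$ it starts directly at item 1. In both cases it then makes a uniformly random number of independent moves, between 0 and $L$.

To finish, it guesses $\delta=\bar\varphi(l)$ for its current item $l$ and draws $\theta$ uniformly from $[\tau_l-2\delta,\tau_l]$. It buys successive items $l'$ at $\theta$ for as long as $\theta\le\tau_{l'}$. The total spending is at most $2KL+2\le\beta$. If $l\in C$, then with probability at least $1/(2L)$ the guess is right and $\theta\in[w,w+\delta]$. In that case the player buys through the end of $C$ and scores at least $|C|$.

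Guessing $J$ reaches $Z_0$ with probability at least $1/G$. If $Z_1$ exists, one move from item 1 reaches it with probability at least $A\psi(Z_1)/R$. To see this, apply Lemma 6 with $\chi=\psi$. Items $l\le J$ have $R\ge\psi(l)\ge\psi(Z_0)>K\psi(Z_1)$, so they are not counted in $N$. Since $Z_1$ is a 0-peak, $N\le L|Z_1|$.

Consider increasing sequences of cells that start at $Z_0$ or $Z_1$. The *weight* of such a sequence is the product of $p$ over its consecutive pairs, multiplied by $1/G$ or $A\psi(Z_1)/R$ respectively. Let $P(C)$ be the largest weight of a sequence ending at $C$. For every cell $C$, the expected score is at least
$$\frac{P(C)\,|C|}{6L(L+1)}.$$
It remains to show that $P(C)|C|>G$ for some cell when $R$ is large. Suppose instead that
$$P(C)\,|C|\le G\quad\text{for every cell }C.\tag{3}$$

**There are few segments.** Write $\pi_i=P(Z_i)$ and $\varphi_i=\varphi(Z_i)$. Since $Z_i$ is not near $Z_{i+1}$, (P1) gives $\pi_{i+1}/\chi(Z_{i+1})\ge A\,\pi_i/\chi(Z_i)$ for both gaps. Using the two starting weights, together with $\varphi_0\le1$, $\psi\ge1$ and $G\le R$, we obtain
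$$\frac{\pi_i}{\varphi_i}\ge\frac{A^i}G,\qquad\pi_i\ge\frac{A^i}R.\tag{4}$$

Let $C$ be a cell in segment $i$. Following parents from $C$ leads, after some number $t\ge0$ of steps, to an $i$-peak $Z$ in the same segment. By the choice of $Z_{i+1}$, the cell $Z_i$ is near $Z$. So $P(Z)\ge\pi_i/\Lambda$. Now (3) and (P2) give
$$|C|\le|Z|\le\frac{\Lambda G}{\pi_i},\qquad P(C)\ge\frac{P(Z)\,|C|}{\Lambda^{t}\,|Z|}\ge\frac{\pi_i^2\,|C|}{\Lambda^{t+2}\,G}.\tag{5}$$

Some cell has at least $R/(2L)$ items. Let it lie in segment $k$. Then (5) gives $\pi_k\le2L\Lambda G/R$, and hence (4) gives $A^k\le2L\Lambda G$. With $z=\ln G$, these inequalities imply
$$\ln(1/\pi_k)\ge(1-o(1))\,r,\qquad k\le(1+o(1))\,z/\lambda.\tag{6}$$

**Each segment loses little probability.** Fix $i<k$ and put $\gamma=\varphi_{i+1}$. Then $8\gamma\le K\gamma<\varphi_i\le1$. Let $l'$ be the first item of $Z_{i+1}$, and let $l$ be the last item with $\varphi(l)\ge8\gamma$. Thus $\max Z_i\le l<l'$. By convexity,
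$$F_l(w+2\gamma)\le\tfrac34F_l(w)+\tfrac14F_l(w+8\gamma)\le F_l(w)+\tfrac12.$$
Since $\tau_{l'}<w+2\gamma$,
$$2\le F_{l'}(w+2\gamma)\le F_{l'}(w)+\tfrac12+2\gamma(l'-l)\le\tfrac32+2\gamma(l'-l).$$
So at least $1/(4\gamma)-1\ge1/(8\gamma)$ items lie strictly between $l$ and $l'$. Hence some cell $C$ in segment $i$ has $\varphi(C)<8\gamma$ and $|C|\ge1/(8L\gamma)\ge1/(\Lambda\gamma)$.

This cell is near $Z_{i+1}$. Let $t_i$ be its number of parent steps. By (P1) and (5),
$$\pi_{i+1}\ge\frac{P(C)}\Lambda\ge\frac{\pi_i^2}{\Lambda^{t_i+4}\,G\,\varphi_{i+1}}.$$
Multiplying by $\pi_{i+1}$ and using (4) yields
$$\pi_{i+1}^2\ge\frac{A^{i+1}}{\Lambda^{t_i+4}\,G^2}\,\pi_i^2.\tag{7}$$

By (P2), every two parent steps multiply $\varphi$ by more than $K$. So $t_i\le1+2\log_K(\varphi_i/\varphi_{i+1})$, and
$$\sum_{i<k}(t_i+4)\ln\Lambda\le\big(5k+2\log_K(2R)\big)\ln\Lambda=o(r).$$

**The contradiction.** Multiply (7) over $i<k$. Using $\pi_0=1/G$ and $z=o(r)$, we get
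$$2\ln(1/\pi_k)\le2kz-\tfrac12k^2\ln A+o(r).$$
Write $k=\xi z/\lambda$. By (6), $\xi\le1+o(1)$, so $2\xi-\xi^2/2\le3/2+o(1)$. Since $z^2/\lambda\le\kappa^2r$, the right side is at most $(\tfrac32\kappa^2+o(1))\,r$. By (6), the left side is at least $(2-o(1))\,r$.

As $\kappa^2<4/3$, this is impossible for large $R$. The error terms do not depend on the game, so for large $R$ assumption (3) fails in every game with $J\le G$. This proves the lemma. □
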